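\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\title{\bf Convergence Exponents of the Kantorovich Distance\\ for Empirical Measures of Tame Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\m{\mathsf{m}}
\def\g{\mathsf{g}}
\def\cc{\mathsf{c}}
\def\bk{\mathbf{k}}
\def\d{\textup{d}}
\def\Loc{\mathrm{Loc}}
\def\Esc{\mathrm{Esc}}
\def\an{\mathrm{an}}
\def\lea{\lessapprox}
\def\gea{\gtrapprox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study the mean $p$-Kantorovich cost between the law of a non-constant random vector $F(Z)$ in $\R^N$ and the empirical measure of $n$ independent copies, when $F$ and the density of $Z$ are definable in an o-minimal structure. Examples are the Laguerre, Gaussian and Jacobi models and their images under semialgebraic maps. Assuming a moment of order larger than $p$ and a mild integrability condition on $Z$, we determine the cost up to powers of $\log n$ and deduce that it equals $n^{-\gamma(p)+o(1)}$ for some exponent $\gamma(p)$. For globally subanalytic data, $\gamma$ is piecewise a rational function of $p$ with rational coefficients, and it need not be piecewise affine. No curvature bound, symmetry, connectedness or compactness is assumed.
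\end{abstract}

\section{Introduction}\hskip\parindent
Let $X_1,X_2,\dots$ be independent random vectors in $\R^N$ with law $\mu$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. For $p\geq1$, the Kantorovich distance between two probability measures is
$$\W_p(\mu,\nu)=\inf_\pi\Big(\int|x-y|^p\,\pi(\d x,\d y)\Big)^{1/p},$$
where $\pi$ runs over their couplings. We are interested in the decay of
$$\cE_{n,p}(\mu):=\E\big[\W_p(\mu_n,\mu)^p\big].$$

Under moment conditions there are upper bounds which are essentially optimal in the worst case \cite{DSS,FG}; see \cite{Ju} for recent results on curved spaces. The rate of an individual law is more delicate. Weed and Bach \cite{WB} bound it from both sides by two notions of dimension, and the bounds match for regular measures of dimension larger than $2p$. For $p=1$, Boedihardjo \cite{Bo} expresses it through quantization errors, up to logarithms. On the line there is a detailed theory \cite{BL}, and zeros of the density produce anomalous exponents \cite{CDS}. In higher dimensions, precise rates have been obtained model by model: for uniform laws \cite{AKT,AST}, Gaussian laws \cite{Le,LZ,CP}, the Jacobi model \cite{Zh}, and rapidly decaying radial laws \cite{CGPT}. Li and Wu \cite{LW} gave upper bounds for the Laguerre model, which is neither compactly supported nor radial. They treat $p=2$ and leave other values of $p$ open.

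The purpose of this work is to treat all such explicit models at once, on the scale of powers of $n$. The Laguerre density is a monomial times an exponential, and monomials are the local models of analytic singularities. This suggests two questions. Does every law given by a finite formula have a convergence exponent? If the formula is algebraic, is the exponent rational?

We answer both questions affirmatively, under the integrability conditions of Section 2, when ``finite formula'' means definable in an o-minimal structure and, for the second question, $p$ is rational. The difficulty is that for $p>1$ the cost depends on how well the parts of $\mu$ are connected. Excess mass may have to cross a zero of the density, travel along a cusp, or jump between tangent sheets. We show that, after a bi-Lipschitz change of variables and a negligible perturbation, the law is nearly uniform on each of $(\log n)^{O(1)}$ boxes which meet face to face. On such a grid the cost is given, up to logarithms, by an explicit minimax formula.

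The construction of the grid rests on Valette's regular vector theorem \cite{Va1,Va2}, and follows the inductive pattern of his Lipschitz triangulations. It also uses an idea from the Yomdin--Gromov lemma \cite{Gr,PW}, namely to control a derivative by restricting to sections along which it is extremal. Our results are analogues, for the matching cost, of the tameness theorems for volumes \cite{CLR} and for inner distances \cite{KO}.

The models and the results are described in Section 2. Section 3 contains the proofs.

\section{Preliminaries and main results}\hskip\parindent
An \emph{o-minimal structure} $\cS$ is a class of subsets of the spaces $\R^d$, called definable, which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. A map is definable if its graph is. A family of sets or maps is definable if it is so jointly with its parameter. Basic examples are the semialgebraic sets, the class $\R_{\an}$ of globally subanalytic sets, and its expansion $\R_{\an,\exp}$ by the exponential. We use the following facts.
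\begin{itemize}
\item[(O1)] $C^2$ cell decomposition and definable choice hold. In a definable family of sets, the number of path components is bounded, and lying in the same component is a definable relation. A definable function of one variable has a limit in $[-\infty,\infty]$ at infinity. See \cite{vdD,DM2}.
\item[(O2)] Adjoining $\exp$ to $\cS$ preserves o-minimality \cite{Sp}. A function of one variable definable in $\R_{\an,\exp}$ is analytic outside a finite set \cite{DM1}. A positive function definable in the expansion of $\R_{\an}$ by $x\mapsto x^p$ is asymptotic at infinity to $cx^r$, with $c>0$ and $r$ in the field $\Q(p)$ \cite{Mi}.
\item[(O3)] (Regular vector theorem \cite{Va2}.) Let $(X_\theta)$ be a definable family of subsets of $\R^N$ with empty interior. There are a definable family of uniformly bi-Lipschitz homeomorphisms $h_\theta$ of $\R^N$, and finitely many definable families of uniformly Lipschitz functions $\R^{N-1}\to\R$, whose graphs cover $h_\theta(X_\theta)$.
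\end{itemize}

We call a law $\mu$ on $\R^N$ \emph{tame} if it is the law of $F(Z)$, where the map $F:\R^d\to\R^N$ and the density $\rho$ of $Z$ are definable in one o-minimal structure $\cS$, and
\begin{equation}\label{int}
\E\big[(|Z|+\rho(Z))^\varepsilon\big]<\infty\quad\mbox{for some }\varepsilon>0.
\end{equation}
The map $F$ need not be continuous or injective, and $\mu$ may have parts of different dimensions. If $\cS=\R_{\an}$, we call $\mu$ \emph{subanalytic}; we shall see that \eqref{int} is then automatic.

The Laguerre model of any order $\alpha\in(-1,\infty)^N$, with its intrinsic metric, is the tame law given by
$$\rho(z)=\prod_{j=1}^N\frac{z_j^{\alpha_j}e^{-z_j}}{\Gamma(1+\alpha_j)},\qquad F(z)=(2\sqrt{z_1},\dots,2\sqrt{z_N}),\qquad z\in(0,\infty)^N.$$
Any image of a Laguerre, Gaussian or Beta vector under a map built from finitely many semialgebraic functions, exponentials and logarithms is tame as well. Let $p_\mu=\sup\{s\geq0:\int|x|^s\,\d\mu<\infty\}$.

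\begin{theorem}\label{main}
Let $\mu$ be a tame law which is not a Dirac mass, and let $1\leq p<p_\mu$.
\begin{itemize}
\item[(1)] There are a constant $b$ and a positive function $\cR$, definable in the expansion of $\cS$ by $x\mapsto x^p$, such that for all large $n$,
\begin{equation}\label{main-1}
(\log n)^{-b}\,\cR(n)\leq\cE_{n,p}(\mu)\leq(\log n)^b\,\cR(n).
\end{equation}
The limit $\gamma(p):=-\lim_{n\to\infty}\log\cE_{n,p}(\mu)/\log n$ exists and lies in $[0,p/2]$.
\item[(2)] If $\mu$ is subanalytic, then \eqref{main-1} holds with $\cR(n)=n^{-\gamma(p)}$, and $\gamma(p)\in\Q(p)$. Moreover, $[1,p_\mu)$ is a finite union of points and intervals on each of which $\gamma$ is a rational function with rational coefficients.
\end{itemize}
\end{theorem}

Theorem \ref{main} is deduced from a non-asymptotic statement which is uniform in the parameters of the model.

\begin{theorem}\label{fam}
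Let $p\geq1$, and suppose that $x\mapsto x^p$ is definable in $\cS$. Let $\rho_\theta:[0,1]^d\to[0,1]$ and $F_\theta:[0,1]^d\to[0,1]^N$ be definable families with $J_\theta:=\int\rho_\theta>0$, and let $\mu^\theta$ be the image of $J_\theta^{-1}\rho_\theta\,\d z$ under $F_\theta$. There are constants $C,b$ and a positive definable function $\cR(\theta,n,\delta)$ of real variables such that
$$C^{-1}|\log\delta|^{-b}\,\cR(\theta,n,\delta)\leq\cE_{n,p}(\mu^\theta)+\delta\leq C|\log\delta|^b\,\cR(\theta,n,\delta)$$
for all $\theta$, all integers $n\geq2$ and all $0<\delta\leq\min\{1/n,J_\theta\}$.
\end{theorem}

We now describe the formula behind these results. For $g,\ell,m>0$, set
$$\cc(g,\ell,m)=g\,\ell^p\min\{1,g/m\}^{p-1}.$$
One may think of it as the cost of pushing a mass $g$ through a box of length $\ell$ and mass $m$.

Let $C_0\geq1$ be an integer and let $L\geq1$. Let $\nu$ be a probability measure on a compact convex set $\Omega\subset\R^N$ of diameter at most $C_0$. A \emph{chart} for $\nu$ consists of a rectangle $Q=\prod_j[0,I_j]$ with integers $1\leq I_j\leq L^2$, a bi-Lipschitz homeomorphism $\Phi:Q\to\Omega$, and positive continuous functions $\ell_1,\dots,\ell_N,\m$ on $Q$, with the following properties.
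\begin{itemize}
\item[(A1)] $C_0^{-1}\sum_j\ell_j(z)|v_j|\leq|D\Phi(z)v|\leq C_0\sum_j\ell_j(z)|v_j|$ for a.e. $z$ and all $v$.
\item[(A2)] $\ell_j(z)\leq C_0\ell_j(z')$ and $\m(z)\leq C_0\m(z')$ whenever $|z-z'|_\infty\leq1$.
\item[(A3)] $|\ell_j(z)-\ell_j(z')|\leq C_0|\Phi(z)-\Phi(z')|$ for all $z,z'$.
\item[(A4)] The image of $\nu$ under $\Phi^{-1}$ has a density between $\m/L$ and $L\m$.
\item[(A5)] For all $z\in Q$, $J\subset\{1,\dots,N\}$ and $g,\beta>0$, the following set has at most $C_0$ path components:
\begin{equation}\label{slice}
\big\{z'\in Q:\ z'_j=z_j\mbox{ for }j\notin J,\ \ \cc(g,\ell_j(z'),\m(z'))\leq\beta\mbox{ for }j\in J\big\}.
\end{equation}
\end{itemize}

A \emph{$(g,\beta)$-move} is a continuous path inside one of the sets \eqref{slice}. Fix a maximum point $z_*$ of $\m$, and a set $S_*$ lying between the balls of $(Q,|\cdot|_\infty)$ with centre $z_*$ and radii $1$ and $C_0$. Let $\Esc(z,g)$ be the infimum of all $\beta$ such that at most $(3C_0+1)^N$ successive $(g,\beta)$-moves lead from $z$ to
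$$S_*\cup\{z'\in Q:\ \m(z')\geq L\m(z)\}.$$
Put $\bar\ell=\max_j\ell_j$ and, for $r>0$,
\begin{gather*}
M(z,r)=\prod_{j=1}^N\max\Big\{1,\frac{\ell_j(z)}r\Big\},\qquad
\g(z,r)=\min\Big\{\m(z),\sqrt{M(z,r)\m(z)/n}\Big\},\\
\Loc(z,r)=\cc\big(\g(z,r),r,\m(z)\big).
\end{gather*}

\begin{theorem}\label{formula}
Let $p\geq1$. There are $b=b(N,p)$ and $L_0=L_0(N,p,C_0)$ with the following property. If $\nu$ has a chart, $n\geq2$, $0<\delta\leq1/n$ and $L\geq L_0+|\log\delta|$, then
$$L^{-b}\cR\leq\cE_{n,p}(\nu)+\delta\leq L^b\cR,$$
where
\begin{equation}\label{R}
\cR=\delta+\sup_{0<r\leq\bar\ell(z_*)}\Loc(z_*,r)+\sup_{z\in Q,\,r>0}\min\big\{\Loc(z,r),\,\Esc(z,\g(z,r))\big\}.
\end{equation}
\end{theorem}

We add some comments.
\begin{remark}
In \eqref{R}, $\g(z,r)$ is the total fluctuation of the sample at scale $r$ in the box at $z$. It is either absorbed on the spot, at cost $\Loc$, or exported to a heavier place, at cost $\Esc$. For the uniform law on a cube, with the identity chart, \eqref{R} gives the familiar power $n^{-p/\max\{2,N\}}$.
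\end{remark}

\begin{remark}
Suprema preserve definability. So Theorem \ref{fam} shows that, for rational $p$, the worst-case rate over a semialgebraic family of images of the uniform law on $[0,1]^d$ in $[0,1]^N$, not all Dirac masses, is also a rational power of $n$ up to logarithms.
\end{remark}

\begin{remark}
We do not determine the logarithmic factors, so refinements such as those of \cite{Le,CP,LW} do not follow from our results. Rationality is asserted only for subanalytic laws. For general images of the Laguerre or Gaussian law we obtain Theorem \ref{main}(1).
\end{remark}

The rational functions in Theorem \ref{main}(2) cannot be replaced by affine ones.
\begin{proposition}\label{ex}
Let $U$ be uniform on $[0,1]$, and let $\mu$ be the average of the laws of $(U,0)$ and $(\sqrt U,U)$. For $p>2$, $\cE_{n,p}(\mu)$ is bounded above and below by positive multiples of $n^{-\gamma(p)}$, where
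$$\gamma(p)=\frac12+\frac{p(p-1)}{3p-2}.$$
\end{proposition}

\section{Proofs of the main results}\hskip\parindent
We first prove Theorem \ref{formula}, then construct charts to prove Theorem \ref{fam}, and finally deduce Theorem \ref{main}. Coupling the samples shows that
\begin{equation}\label{stab}
\big|\cE_{n,p}(\mu)^{1/p}-\cE_{n,p}(\nu)^{1/p}\big|\leq2\W_p(\mu,\nu).
\end{equation}

Let $\nu$ be a probability measure on a compact set $\Omega$. For $f\in C(\Omega)$, put
$$G_f(x)=\max_{y\in\Omega}\big[f(y)-f(x)-|x-y|^p\big]\geq0,\qquad D(f)=\nu(G_f).$$
Kantorovich duality reads
\begin{equation}\label{dual}
\W_p(\nu',\nu)^p=\sup_f\big[(\nu'-\nu)(f)-D(f)\big].
\end{equation}
The next lemma is a variant of the interpolation argument of \cite{Pe,Le}.

\begin{lemma}\label{interp}
For every probability measure $\nu'$ on $\Omega$ and every $\Lambda>1$,
$$\W_p(\nu',\nu)^p\leq p^p\Lambda^{p-1}\sup_f\big[(\nu'-\nu)(f)-\Lambda D(f)\big].$$
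\end{lemma}
\begin{proof}
Let $a=1-1/\Lambda$ and $\nu^i=a^i\nu+(1-a^i)\nu'$. By \eqref{dual}, the supremum equals $\Lambda\W_p(\nu^1,\nu)^p$. Since $\nu^{i+1}=a^i\nu^1+(1-a^i)\nu'$, we have $\W_p(\nu^i,\nu^{i+1})\leq a^{i/p}\W_p(\nu,\nu^1)$. Sum over $i\geq0$ and use $1-a^{1/p}\geq1/(p\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
In this proof, $\preceq$ and $\asymp$ hide constants depending on $N,p,C_0$. We write $u\lea v$ for $u\leq L^bv$ with some $b=b(N,p)$. We take $L_0$ large enough to absorb all constants.

By (A1)--(A3),
\begin{align}
|\Phi(z)-\Phi(z')|&\preceq\sum_j\ell_j(z)|z_j-z'_j|&&\mbox{if }|z-z'|_\infty\leq1,\label{up}\\
\ell_j(z)\min\{1,|z_j-z_j'|\}&\preceq|\Phi(z)-\Phi(z')|&&\mbox{for all }z,z'.\label{low}
\end{align}
For \eqref{low}, note that the $j$-th component of $\Phi^{-1}$ has gradient $\preceq1/\ell_j(z)$ on the convex set $\Omega\cap B(\Phi(z),\ell_j(z)/(2C_0))$. In particular $\ell_j\preceq1$. Also $L^{-2N-1}\leq\m(z_*)\preceq L$ by (A2) and (A4).

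The rectangle $Q$ consists of at most $L^{2N}$ unit \emph{cubes}. A cube $A$ has centre $z_A$ and weight $m_A=\m(z_A)$. A \emph{root} is a cube meeting $S_*$, and $A_*$ is a cube containing $z_*$. A \emph{path} is a sequence of distinct cubes in which consecutive ones share a face. At flux $g$, a step from $B$ in direction $j$ has \emph{cost} $\cc(g,\ell_j(z_B),m_B)$.

\medskip
\underline{\textsc{Part} (1)}. \emph{Two inequalities for test functions.}
Suppose that $A$ is not a root and $\Esc(z_A,g)\leq\cR$. Follow the corresponding moves by face-adjacent cubes, changing only the coordinates that each move is allowed to change, and erase loops. By (A2) we obtain an \emph{escape path}: a path from $A$ whose steps cost $\preceq\cR$ at flux $g$, stopped at the first cube $A'$ which is a root or has $m_{A'}\geq2m_A$.

Fix $f\in C(\Omega)$, and write $G=G_f$ and $D=D(f)$. For any points $x_0,\dots,x_l$ of $\Omega$,
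\begin{equation}\label{chain}
|f(x_0)-f(x_l)|\leq\sum_{i<l}|x_i-x_{i+1}|^p+\sum_{i\leq l}G(x_i).
\end{equation}
By (A2) and (A4), the integral of $G\circ\Phi$ over any set within bounded distance of a cube $B$ is $\preceq LD/m_B$.

Let $f_A$ be the restriction of $f\circ\Phi$ to $A$, translated to $[0,1]^N$. For $\bk\in\{0,1,\dots\}^N$, let $\Pi_\bk$ be the conditional expectation onto the dyadic rectangles of $[0,1]^N$ with sides $2^{-k_j}$. These operators commute, since $\Pi_\bk\Pi_{\bk'}=\Pi_{\bk\wedge\bk'}$. Given $A$ and $r>0$, let $k_j(r)=\max\{0,\lceil\log_2(\ell_j(z_A)/r)\rceil\}$ and $\Pi^A_r=\Pi_{\bk(r)}$. There are $2^{|\bk(r)|}\asymp M(z_A,r)$ corresponding rectangles in $A$, and their images have diameter $\preceq r$.

Our first inequality is
\begin{equation}\label{P1}
g\,\|f_A-\Pi^A_rf_A\|_1\lea\cc(g,r,m_A)+D,\qquad0<g\leq m_A.
\end{equation}
To see it, take two independent uniform points in one rectangle $P$, and divide the segment between them into $l=\lceil m_A/g\rceil$ equal parts. Each division point has density at most $2^N/|P|$. Apply \eqref{chain} and average over $P$. This gives $\|f_A-\Pi_r^Af_A\|_1\preceq l^{1-p}r^p+lLD/m_A$, which implies \eqref{P1}.

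Next, let a path from $A$ to $A'$ have steps of cost $\preceq\cR$ at a flux $g\preceq\min\{m_A,m_{A'}\}$. Then
\begin{equation}\label{P2}
g\,\|f_A-f_{A'}\|_1\lea\cR+D.
\end{equation}
Indeed, translate a uniform point of $A$ along the path, and mark its initial and final positions. If a step starts from a cube $B$ with $m_B\geq g$, divide it into $\lceil m_B/g\rceil$ equal parts and mark all their endpoints. Apply \eqref{chain} to the marked points, multiply by $g$ and take expectations. Each divided step contributes $\preceq\cR+LD$, and the two ends contribute $\preceq LD$. The image of each undivided step has length $\preceq(\cR/g)^{1/p}$, and there are at most $L^{2N}$ of them. This proves \eqref{P2}.

\medskip
\underline{\textsc{Part} (2)}. \emph{Absorbing a fluctuation.}
Let $\cZ(m)$ be the set of functions $\zeta$ on $[0,1]^N$ such that
$$\|\zeta\|_\infty\leq m,\qquad\|\Pi_\bk\zeta\|_\infty\leq\sqrt{2^{|\bk|}m/n}\quad\mbox{for all }\bk.$$
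It increases with $m$ and is preserved by every $\Pi_\bk$. With $c_f=\int f_{A_*}$, we claim that
\begin{equation}\label{absorb}
\Big|\int\zeta\,(f_A-c_f)\Big|\lea\cR+D\qquad\mbox{for every cube $A$ and every }\zeta\in\cZ(m_A).
\end{equation}

Consider the scales $r\in\{\delta,2\delta,4\delta,\dots\}$. If $A$ is a root, let $r_1$ be the first scale which is at least $\bar\ell(z_A)$. Otherwise, let $r_1$ be the first scale with $\Esc(z_A,\g(z_A,r))\leq\cR$. This inequality holds for all $r\geq\bar\ell(z_A)$, by \eqref{R}, because $\g(z_A,r)$ is constant in that range and $\Loc(z_A,r)\to\infty$ as $r\to\infty$.

In both cases there are $\preceq L$ scales $r<r_1$, and each has $\Loc(z_A,r)\preceq\cR$. Since $\|\Pi_r^A\zeta\|_\infty\preceq\g(z_A,r)$, \eqref{P1} gives for these scales
$$\Big|\int(\Pi^A_r\zeta-\Pi^A_{2r}\zeta)f_A\Big|=\Big|\int\Pi^A_r\zeta\,(f_A-\Pi^A_{2r}f_A)\Big|\lea\cR+D.$$
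Likewise $|\int(\zeta-\Pi^A_\delta\zeta)f_A|\lea m_A\delta^p+D\lea\cR+D$. Thus we may replace $\zeta$ by $\zeta'=\Pi^A_{r_1}\zeta$.

If $A$ is a root, then $\zeta'$ is a constant of size $\preceq g:=\g(z_*,\bar\ell(z_*))$. A shortest path from $A$ to $A_*$ has steps of cost $\preceq\Loc(z_*,\bar\ell(z_*))\leq\cR$ at flux $g$. So \eqref{P2} gives \eqref{absorb}.

If $A$ is not a root, apply \eqref{P2} along an escape path at flux $\g(z_A,r_1)$. This replaces the pair $(A,\zeta')$ by $(A',\zeta')$, with an additive error $\lea\cR+D$. If $A'$ is a root, a fixed multiple of $\zeta'$ lies in $\cZ(m_{A'})$, and we are done. Otherwise $m_{A'}\geq2m_A$, so $\zeta'\in\cZ(m_{A'})$ and we repeat. No cube is visited twice, so there are at most $L^{2N}$ rounds. This proves \eqref{absorb}.

\medskip
\underline{\textsc{Part} (3)}. \emph{The upper bound.}
Call a cube $A$ \emph{loose} if it is not a root and $\Esc(z_A,m_A)\leq\cR$, and \emph{firm} otherwise. A non-root cube with $m_A<1/n$ has $\g(z_A,\cdot)\equiv m_A$, and hence is loose. Therefore $nm_A\gea1$ for every firm $A$.

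For firm $A$, choose $r_A\leq\bar\ell(z_A)$ with $M(z_A,r_A)=\max\{1,nm_A\}$. Then $\g(z_A,r_A)=m_A$, so $m_Ar_A^p\preceq\cR$ by \eqref{R}. We call the rectangles of level $\bk(r_A)$ in $A$ \emph{cells}. Every cell $P\subset A$ has $m_A|P|\gea1/n$.

For loose $A$, an escape path at flux $m_A$ only meets cubes of weight $\preceq m_A$. The images of its steps therefore have length $\preceq(\cR/m_A)^{1/p}$. Iterating, we reach a firm cube $\hat A$ with $m_A\preceq m_{\hat A}$, such that the translation from $A$ to $\hat A$ displaces the image of every point by $\lea(\cR/m_A)^{1/p}$. For firm $A$, let $\hat A=A$.

For $x=\Phi(z)$ with $z\in A$, let $P(x)$ be the cell containing the translate of $z$ in $\hat A$, and let $\varrho(x)=\sup\{|x-y|:y\in\Phi(P(x))\}$. We have shown that $\nu(\varrho^p)\lea\cR$. Write $\langle u\rangle_P$ for the Lebesgue average of $u\circ\Phi$ over $P$. By the definition of $G$,
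$$\langle f\rangle_{P(x)}-G(x)-\varrho(x)^p\leq f(x)\leq\langle f+G\rangle_{P(x)}+\varrho(x)^p.$$
For a union $P'$ of cells, put $U(P')=\{x:P(x)\subset P'\}$. For firm $A$, let $\zeta_A$ be the function equal to $(\nu_n-\nu)(U(P))/|P|$ on each cell $P$ of $A$, translated to $[0,1]^N$. Since $\sum_A\int\zeta_A=0$, we obtain
\begin{equation}\label{split}
(\nu_n-\nu)(f)\leq\sum_{A\ \rm firm}\int\zeta_A(f_A-c_f)+\sum_P\nu_n(U(P))\langle G\rangle_P+D+(\nu_n+\nu)(\varrho^p).
\end{equation}

Let $P'$ be a dyadic rectangle of level $\bk\leq\bk(r_A)$ in a firm cube $A$. Then $\nu(U(P'))\lea m_A|P'|$. By Bernstein's inequality, with probability at least $1-2e^{-L^2}$,
$$|(\nu_n-\nu)(U(P'))|\leq2L\sqrt{\nu(U(P'))/n}+2L^2/n\lea\sqrt{m_A|P'|/n}\lea m_A|P'|.$$
There are $\lea n\leq e^L$ such rectangles. So all these bounds hold outside an event of probability at most $e^{-L}\leq\delta$.

When they hold, $L^{-b}\zeta_A\in\cZ(m_A)$ for a suitable $b$, and the second sum in \eqref{split} is $\lea D$. By \eqref{absorb}, simultaneously for all $f$,
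$$(\nu_n-\nu)(f)\leq L^b(\cR+D(f))+\nu_n(\varrho^p)$$
with a larger $b$. Lemma \ref{interp} then gives $\W_p(\nu_n,\nu)^p\lea\cR+\nu_n(\varrho^p)$. On the exceptional event $\W_p\leq C_0$. Hence $\cE_{n,p}(\nu)\lea\cR$.

\medskip
\underline{\textsc{Part} (4)}. \emph{Shortening paths.}
Let $z^0,\dots,z^l\in Q$, with $l\leq L^{2N}$. Suppose that $z^{i+1}-z^i$ is a unit vector in the coordinate direction $j_i$, and that $\cc(g,\ell_{j_i}(z^i),\m(z^i))\leq\beta$. Let $J=\{j_0,\dots,j_{l-1}\}$ and $\beta'=L^{(2N+1)p}\beta$. We claim that $z^0$ is joined to $z^l$ by at most $(3C_0+1)^{|J|}$ successive $(g,\beta')$-moves.

Let $H$ be the set \eqref{slice} for $z^0,J,g,\beta'$. Any run of consecutive steps which uses all the directions of $J$ has a step starting in $H$. Indeed, choose $i$ in the run to maximize $s=\ell_{j_i}(z^i)$. The image of the run has diameter $\preceq L^{2N}s$, and each $\ell_j$, $j\in J$, is at most $s$ somewhere on it. By (A3), $\ell_j(z^i)\leq L^{2N+1}s$ for all $j\in J$, so $z^i\in H$.

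Now traverse the sequence. On reaching a point of $H$, go by one move to the last $z^i$ in the same component of $H$. Then take the next step, if there is one; by (A2) it is also a move. By (A5), this happens at most $C_0$ times. There remain at most $C_0+1$ runs with no step starting in $H$, and each uses fewer than $|J|$ directions. The claim follows by induction on $|J|$.

\medskip
\underline{\textsc{Part} (5)}. \emph{The lower bound.}
Fix a cube $A$, a point $z_0\in A$ and $r>0$. Put $m=\m(z_0)$, $M=M(z_0,r)$, $g=\g(z_0,r)$ and
$$\beta=L^{-(2N+1)p-1}\min\{\Loc(z_0,r),\Esc(z_0,g)\}.$$
Assuming $\beta>0$, we show that $\cE_{n,p}(\nu)\gea\beta$. Define
$$s=(\beta/g)^{1/p},\qquad\sigma(z)=s\max\{1,\m(z)/g\}^{1-1/p}.$$
Then $\cc(g,\ell,\m(z))\leq\beta$ if and only if $\ell\leq\sigma(z)$. In particular $r\geq\sigma(z_0)$.

Call the face between two cubes adjacent in direction $j$ \emph{open} if $\ell_j\leq\sigma$ at its centre. Let $\mathcal K$ be the set of cubes reachable from $A$ through open faces. Apply \textsc{Part} (4), with a constant multiple of $\beta$, to the translates of $z_0$ along paths through open faces. By the choice of $\beta$, no translate reaches the target set in the definition of $\Esc(z_0,g)$. Hence
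\begin{equation}\label{cluster}
A_*\notin\mathcal K,\qquad m_B\preceq Lm\quad\mbox{for }B\in\mathcal K.
\end{equation}

On each $[0,I_j]$, take the piecewise linear partition of unity whose $i$-th member equals $1$ on $[i+\frac14,i+\frac34]$ and vanishes outside $[i-\frac14,i+\frac54]$. Their products form a partition of unity indexed by the cubes. Let $\chi$ be the sum of the members indexed by $\mathcal K$. Then $|\partial_j\chi|\leq2$, and $\partial_j\chi$ vanishes except near faces in direction $j$ that are not open. Thus, for a constant $c>0$,
\begin{equation}\label{flat}
\partial_j\chi=0\quad\mbox{on }\{\ell_j<c\sigma\}.
\end{equation}

We claim that, for $x=\Phi(z)$ and $x'=\Phi(z')$,
\begin{equation}\label{lip}
|\chi(z)-\chi(z')|\preceq|x-x'|/\sigma(z)\qquad\mbox{if }|x-x'|\leq s/L.
\end{equation}
Let $J=\{j:\ell_j(z)\geq s/\sqrt L\}$, and let $\Gamma$ be the preimage of the segment $[x,x']$. By \eqref{low}, each coordinate $j\in J$ stays along $\Gamma$ within $C|x-x'|/\ell_j(z)\leq1$ of $z_j$. By (A3), $\ell_j\leq2s/\sqrt L$ on $\Gamma$ for $j\notin J$. Freeze the coordinates of $\Gamma$ in $J$ at their final values. By (A2) and \eqref{flat}, $\chi$ is constant on the resulting curve. So $\chi(z')=\chi(z'')$, where $z''$ agrees with $z'$ in $J$ and with $z$ elsewhere. Now pass from $z$ to $z''$ one coordinate at a time. By \eqref{flat}, only directions with $\ell_j(z)\succeq\sigma(z)$ contribute. This proves \eqref{lip}.

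We have $\chi=1$ on the cube of side $1/2$ concentric with $A$. Cut this cube into $\asymp M$ congruent rectangles, using $\lceil C\ell_j(z_0)/(\kappa r)\rceil$ parts in direction $j$, so that their images have diameter at most $\kappa r$. Here $\kappa>0$ is a small constant. By \eqref{low}, we can select a proportion of them, bounded below independently of $\kappa$, whose centres have $4\kappa r$-separated images $x_i$. Let $\varphi_i:\R^N\to[0,1]$ be $(\kappa r)^{-1}$-Lipschitz, equal to $1$ on $B(x_i,\kappa r)$ and to $0$ outside $B(x_i,2\kappa r)$. Put $\psi_i=\varphi_i\cdot(\chi\circ\Phi^{-1})$.

The function $\psi_i$ equals $1$ on a set of mass $\succeq m/(LM)$. By \eqref{cluster}, it vanishes on the image of the middle of $A_*$, which has mass $\succeq m/L$. Hence $v_i:={\rm Var}_\nu(\psi_i)\succeq m/(LM)$. The sum $Y=n(\nu_n-\nu)(\psi_i)$ has $\E Y^2=nv_i$ and $\E Y^4\leq nv_i+3n^2v_i^2$. Since $\E|Y|\geq(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$,
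\begin{equation}\label{gain}
\sum_i\E|(\nu_n-\nu)(\psi_i)|\succeq\sum_i\min\{v_i,\sqrt{v_i/n}\}\succeq g/L.
\end{equation}

Let $f=\vartheta s^p\sum_i\epsilon_i\psi_i$, where $0<\vartheta\leq L^{-p}/2$ and $\epsilon_i$ is the sign of $(\nu_n-\nu)(\psi_i)$. Since $|f|\leq\vartheta s^p$, only points within $s/L$ of $x$ matter in $G_f(x)$. On $\{\chi\neq0\}$ we have $\sigma\preceq Lr$, by \eqref{cluster}. Together with \eqref{lip}, this gives
$$G_f(\Phi(z))\leq\sup_{u\geq0}\Big(\frac{CL\vartheta s^p}{\sigma(z)}\,u-u^p\Big).$$
For $p=1$, the right side vanishes once $CL\vartheta\leq1$. For $p>1$ and $q=p/(p-1)$, it is at most $(CL\vartheta)^q\beta/\m(z)$, and (A4) yields $D(f)\leq(CL\vartheta)^qL^{2N+1}\beta$. On the other hand, $\E(\nu_n-\nu)(f)\succeq\vartheta\beta/L$ by \eqref{gain}. Taking $\vartheta=L^{-b}$ with $b=b(N,p)$ large, we obtain $\cE_{n,p}(\nu)\gea\beta$ from \eqref{dual}.

It remains to treat the first supremum in \eqref{R}. Repeat the argument with $z_0=z_*$, $r\leq\bar\ell(z_*)$, $\beta=\Loc(z_*,r)$ and $\chi\equiv1$. Now $\sigma\leq r$ everywhere. For small $\kappa$ there are at least two selected rectangles, and each $\psi_i$ vanishes on the images of the others. So the variance bound, and with it the conclusion, remain valid.
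\end{proof}

From now on, constants may depend on the definable families under consideration, but never on their parameters, which we usually omit. The first lemma is an elementary substitute for the integration theorem of \cite{CLR}.

\begin{lemma}\label{vol}
For a definable family $\phi_\theta:[0,1]^d\to[0,1]$, there is a definable function $v\geq0$ such that
$$v(\theta)\leq\int\phi_\theta\preceq|\log\varepsilon|^d\,(v(\theta)+\varepsilon),\qquad0<\varepsilon\leq1/2.$$
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. For $u\in(0,1]$, the set $\{z_d:\phi_\theta(z',z_d)\geq u\}$ consists of boundedly many intervals, so its length $\phi_{\theta,u}(z')$ is definable. Let $v'(\theta,u)$ be the function associated with this family, and put $v(\theta)=\sup_uu\,v'(\theta,u)$. It suffices to note that
$$\sup_uu\int\phi_{\theta,u}\leq\int\phi_\theta\leq\varepsilon+2\sum_{u=2^{-i}\geq\varepsilon/2}u\int\phi_{\theta,u}.\qedhere$$
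\end{proof}

A \emph{system of walls} in $\R^N$ consists of Lipschitz functions
$$-R_j=\xi_{j,0}\leq\xi_{j,1}\leq\dots\leq\xi_{j,K_j}=R_j\quad\mbox{on }\R^{j-1},\qquad j=1,\dots,N,$$
where $R_j>0$ are constants. Let $\xi_j(x',t)$, $0\leq t\leq K_j$, be the piecewise linear interpolation of $i\mapsto\xi_{j,i}(x')$. On $\mathcal T=\prod_j[0,K_j]$, define $x=\Psi^0(t)$ recursively by $x_j=\xi_j(x_1,\dots,x_{j-1},t_j)$. This map is Lipschitz, but need not be injective. Put $\tau(t)={\rm dist}(t,\mathbb Z)$.

\begin{lemma}\label{walls}
Fix $R>0$. Consider finitely many definable families of positive functions $\phi$ on $\R^N$, whose parameters include $\eta,\varepsilon\in(0,1/3)$. Suppose that $|\log\phi|\preceq\lambda:=|\log\eta|$. Then there are a definable family of uniformly bi-Lipschitz homeomorphisms $h$ of $\R^N$, and a definable family of uniformly Lipschitz systems of walls, with $K_j,R_j$ independent of the parameters, such that $h(B(0,R))\subset\prod_j[-R_j,R_j]$ and the following holds.

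If $u$ is one of the functions $\phi\circ h^{-1}$ or $\eta+\xi_{l,i+1}-\xi_{l,i}$, then
\begin{equation}\label{deriv}
\tau(t_j)\,|\partial_j\log(u\circ\Psi^0)(t)|\preceq\lambda^N,\qquad j=1,\dots,N,
\end{equation}
for all $t\in\mathcal T$ with $\min_l\tau(t_l)\geq\eta$, outside a set of Lebesgue measure $\preceq\varepsilon$.
\end{lemma}

\begin{proof}
We use induction on $N$; there is nothing to prove for $N=0$. Only derivatives of logarithms enter the construction, so $\log$ need not be definable.

\emph{The last coordinate.} By cell decomposition, there is a definable family of closed sets $X$ with empty interior such that, on each component of $\R^N\setminus X$, every $\phi$ is $C^2$ and all $\partial_j\log\phi$ and $\partial_j^2\log\phi$ have constant sign. On a segment in direction $j$ which avoids $X$, the function $|\partial_j\log\phi|$ is monotone and has integral $\preceq\lambda$. Hence
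\begin{equation}\label{grad}
|\nabla\log\phi(x)|\preceq\lambda/{\rm dist}(x,X).
\end{equation}
Apply (O3) to $X$, obtaining a map $h_0$, normalized by $h_0(0)=0$, and Lipschitz graphs covering $h_0(X)$. Choose $R_N$ with $h_0(B(0,R))\subset B(0,R_N)$. Truncate the graphs at $\pm R_N$, add these two constants, and arrange the values in increasing order. We get Lipschitz functions $\xi_0\leq\dots\leq\xi_{K_N}$ on $\R^{N-1}$, with interpolation $\xi(x',s)$. Put
$$\tilde\phi(x',s)=\phi\circ h_0^{-1}(x',\xi(x',s)).$$
For $i<s<i+1$, the distance from $(x',\xi(x',s))$ to $h_0(X)$ is $\succeq\tau(s)(\xi_{i+1}-\xi_i)(x')$. By \eqref{grad}, for every $x'$ and wherever the derivative exists,
\begin{equation}\label{vert}
\tau(s)\,|\partial_s\log\tilde\phi(x',s)|\preceq\lambda.
\end{equation}
This is trivial if $\xi_{i+1}(x')=\xi_i(x')$.

\emph{The other coordinates.} Take a $C^1$ cell decomposition of $\R^{N-1}\times[0,K_N]$, uniformly in the parameters, such that each $\tilde\phi$ is $C^1$ on each cell. Let $x'$ lie in a cell $S$ of the base. Above $x'$ there are boundedly many points belonging to cells which are graphs over $S$. Let $\Sigma(x')$ be the compact set of all $s\in[0,K_N]$ at distance at least $\varepsilon$ from these points and with $\tau(s)\geq\eta$.

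For $s\in\Sigma(x')$, let $\omega_s\in T^*_{x'}S$ be the differential of $\log\tilde\phi(\cdot,s)$ along $S$. It is continuous in $s$. If $\Sigma(x')$ is nonempty, it contains points $b_1,\dots,b_{N-1}$ such that
\begin{equation}\label{span}
|\omega_s(v)|\leq\sum_{i=1}^{N-1}|\omega_{b_i}(v)|,\qquad s\in\Sigma(x'),\ v\in T_{x'}S.
\end{equation}
Indeed, among the $\omega_s$ choose a basis of their span with the largest absolute determinant, and use Cramer's rule. By definable choice, the $b_i$ are definable functions of $x'$ and the parameters. Put $b_i=1/2$ where $\Sigma(x')$ is empty.

Apply the induction hypothesis, with radius $R_N$, to all the functions
$$\tilde\phi(x',b_i(x')),\qquad\tau(b_i(x')),\qquad\eta+\xi_{i+1}(x')-\xi_i(x')$$
on $\R^{N-1}$. It gives a homeomorphism $h'$, the walls for $j<N$, and their map $\Psi'$. Set $h=(h'\times{\rm id})\circ h_0$ and $\xi_{N,i}=\xi_i\circ h'^{-1}$. The bound \eqref{deriv} for the differences of walls is part of the induction hypothesis.

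With $\Gamma=h'^{-1}\circ\Psi'$, we have $\phi\circ h^{-1}\circ\Psi^0(t',s)=\tilde\phi(\Gamma(t'),s)$. So \eqref{deriv} for $j=N$ follows from \eqref{vert}. Near almost every $t'$, the definable map $\Gamma$ takes values in a single cell $S$, and $\Gamma$ and $\hat b_i=b_i\circ\Gamma$ are $C^1$. At almost every such point with $\Sigma(\Gamma(t'))\neq\emptyset$, the chain rule and \eqref{vert} give, for $j<N$,
$$|\omega_{\hat b_i}(\partial_j\Gamma)|\leq|\partial_j[\log\tilde\phi(\Gamma,\hat b_i)]|+C\lambda\,|\partial_j\log\tau(\hat b_i)|.$$
Where the induction hypothesis applies, the right side is $\preceq\lambda^N/\tau(t_j)$. By \eqref{span}, the same bound holds for $\omega_s(\partial_j\Gamma)$ whenever $s\in\Sigma(\Gamma(t'))$. The remaining $s$ with $\tau(s)\geq\eta$ form a set of length $\preceq\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fam}]
Write $\mu=\mu^\theta$, $\eta=\delta^{N+2}$ and $\lambda=|\log\eta|$. Replacing $\delta$ by a fixed small multiple, we may assume that $\delta$ is as small as needed.

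\medskip
\underline{\textsc{Part} (1)}. \emph{A definable density.}
Let $k_\delta(x)=c_N\delta^{-N}(1-|x|/\delta)_+$ be a probability density, and let $\tilde w=\delta+k_\delta*\mu$. Apply Lemma \ref{vol} to $\rho_\theta$ and to $(1-|x-F_\theta|/\delta)_+\rho_\theta$, obtaining $v_0$ and $v_1(x)$. Put
$$w_0(x)=\delta+\frac{\delta^{-N}v_1(x)}{v_0+\delta},\qquad w(x)=\sup_y\frac{w_0(y)}{1+|x-y|/\eta}.$$
Since $J_\theta\geq\delta$, the lemma with $\varepsilon=\eta$ shows that $\lambda^{-d}\preceq w_0/\tilde w\preceq\lambda^d$. Also $\tilde w(y)\preceq(1+|x-y|/\eta)\tilde w(x)$, because $\tilde w\geq\delta$ and $|\nabla\tilde w|\preceq\delta^{-N-1}$. Hence
\begin{equation}\label{dens}
\lambda^{-d}\preceq w/\tilde w\preceq\lambda^d.
\end{equation}
The function $w$ is definable, $|\log w|\preceq\lambda$, and $\log w$ is $\eta^{-1}$-Lipschitz.

Apply Lemma \ref{walls} to $w$, with $\varepsilon=\eta^N$ and $R=3\sqrt N$. Let $\Omega=\prod_j[-R_j,R_j+K_j\eta]$. Let $\nu$ be the normalized restriction to $\Omega$ of the image of $\tilde w\,\d x$ under $h$. Then $\W_p(\nu,h_\#\mu)^p\preceq\delta$. By \eqref{stab}, and since $h$ is bi-Lipschitz,
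\begin{equation}\label{compare}
\cE_{n,p}(\nu)+\delta\asymp\cE_{n,p}(\mu)+\delta.
\end{equation}

\medskip
\underline{\textsc{Part} (2)}. \emph{A chart for $\nu$.}
Separate the walls by setting $\hat\xi_{j,i}=\xi_{j,i}+i\eta$. Define $x=\Psi(t)$ recursively, as follows. If $t_j\in[i,i+1]$, put
$$\Delta_j=(\hat\xi_{j,i+1}-\hat\xi_{j,i})(x_1,\dots,x_{j-1}),\qquad a_j=\min\Big\{\Delta_j,\,\eta+\frac{\tau(t_j)}\eta\Big\},\qquad y_j=\tau(t_j)a_j.$$
Let $x_j=\hat\xi_{j,i}+y_j$ if $t_j\leq i+\frac12$, and $x_j=\hat\xi_{j,i+1}-y_j$ otherwise. For small $\eta$, the two expressions agree at the midpoint. The coordinate $x_j$ is uniformly Lipschitz in $x_1,\dots,x_{j-1}$, and increases in $t_j$ with slope $\asymp a_j\geq\eta$. So $\Psi$ is a bi-Lipschitz homeomorphism from $\mathcal T$ onto $\Omega$. Moreover $|\Psi-\Psi^0|\preceq\eta$, since $a_j=\Delta_j$ unless $\tau(t_j)\preceq\eta$.

Let $L\geq L_1:=C\lambda^{N+d}$, with $C$ large. Introduce the coordinates
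$$z_j=\Lambda_j\int_0^{t_j}\frac{\d s}{\tau(s)+\eta^2},$$
where $\Lambda_j\in[L,2L]$ is chosen to make the total length $I_j$ an integer. Then $I_j\leq L^2$. Define
$$\Phi(z)=\Psi(t),\qquad\ell_j=\frac{y_j+\eta^3}L,\qquad\m=(w\circ h^{-1}\circ\Psi)\prod_j\ell_j.$$
Distinguishing the cases $\tau(t_j)\leq\eta^2$ and $\tau(t_j)>\eta^2$, we find
\begin{equation}\label{ell}
\ell_j\asymp(\tau(t_j)+\eta^2)\,a_j/L.
\end{equation}
Thus $\d x_j=\tilde\ell_j\,\d z_j+\sum_{i<j}O(1)\,\d x_i$ with $\tilde\ell_j\asymp\ell_j$. This gives (A1) and $\det D\Phi\asymp\prod_j\ell_j$, and (A4) follows from \eqref{dens}. Property (A3) holds because $y_j=\min_i|x_j-\hat\xi_{j,i}(x_1,\dots,x_{j-1})|$.

To prove (A2), let $z,z'$ differ only in coordinate $j$, by at most $1$. Then
$$\tau(t_j)+\eta^2\asymp\tau(t'_j)+\eta^2,\qquad|t_j-t'_j|\leq2(\tau(t_j)+\eta^2)/L.$$
Let $u$ be $w\circ h^{-1}$ or one of the functions $\hat\xi_{l,i+1}-\hat\xi_{l,i}$. Both $\log u$ and $H=\log u\circ\Psi^0$ have Lipschitz constant $\preceq1/\eta$. If $\tau(t_j)\leq10\eta$, this already gives $|H(t)-H(t')|\preceq1$.

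Otherwise, shift the other coordinates by $O(\eta)$ so that they have $\tau\geq3\eta$. Average over the parallel segments whose transverse displacement lies in a cube of side $\eta$. Use \eqref{deriv}, and the Lipschitz bound on the exceptional set. We get
$$|H(t)-H(t')|\preceq1+\lambda^N/L+\eta^{-1}\varepsilon\eta^{1-N}\preceq1.$$

Since $|\Psi-\Psi^0|\preceq\eta$, in both cases $u(\Psi(t))\asymp u(\Psi(t'))$. Consequently every $a_l$ changes by a bounded factor. This includes the case where $t_j$ crosses an integer, because then $a_j\asymp\eta$ on both sides. Now \eqref{ell} gives (A2).

In the coordinates $t$, the functions $\ell_j$ and $\m$ are definable jointly with $(\theta,\delta,L)$. The change from $t$ to $z$ acts on each coordinate separately, so it preserves slices and their components. Hence (A5) follows from (O1), with $C_0$ independent of the parameters.

\medskip
\underline{\textsc{Part} (3)}. \emph{Definability of the rate.}
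Choose a maximum point $t^*$ of $\m$ definably, and take
$$S_*=\{t\in\mathcal T:\ |t_j-t_j^*|\leq2(\tau(t_j^*)+\eta^2)/L\mbox{ for all }j\}.$$
In the coordinates $z$, it lies between the balls of radii $1$ and $8$. Since $\Esc$ involves a bounded number of moves, (O1) shows that \eqref{R}, written in the coordinates $t$, is a positive definable function $\cR_L$ of $(\theta,n,\delta,L)$. It makes sense for all real $n\geq2$ and $L\geq1$. By Theorem \ref{formula} and \eqref{compare}, there is an integer $b$ such that
\begin{equation}\label{RL}
L^{-b}\cR_L\leq\cE_{n,p}(\mu)+\delta\leq L^b\cR_L\qquad\mbox{for all }L\geq L_1.
\end{equation}

We cannot simply take $L=L_1$, since the logarithm may not be definable. Instead, let
$$L_*=\inf\big\{l\geq1:\ \cR_L\leq(LL')^b\cR_{L'}\mbox{ for all }L,L'\geq l\big\},$$
with $L_*=1$ if the set is empty. This function is definable, and \eqref{RL} shows that $L_*\leq L_1$ for the parameters considered in the theorem. Hence $\cR_{2L_*}$ and $\cR_{L_1}$ agree within a factor $(2L_1^2)^b$. The theorem holds with $\cR=\cR_{2L_*}$.
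\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first check that \eqref{int} is automatic for subanalytic $\rho$. Let $a(T)=\mathbb P(T\leq|Z|+\rho(Z)\leq2T)$. After rescaling, Lemma \ref{vol} gives a globally subanalytic $v\geq0$ with
$$v(T)\leq a(T)\preceq(\log T)^d(v(T)+1/T),\qquad T\geq2.$$
Since $a(T)\to0$, (O2) shows that $v$, and hence $a$, decays at least like a power of $T$. Summing over dyadic $T$ gives \eqref{int}.

Testing against a bounded Lipschitz function with positive variance, as in \eqref{gain}, we have
\begin{equation}\label{trivial}
n^{-p/2}\preceq\cE_{n,p}(\mu)\preceq1.
\end{equation}
Let $\mu^T$ be the law of $F(Z)$ conditioned on $|Z|+\rho(Z)+|F(Z)|\leq T$. By \eqref{int}, the condition $p<p_\mu$ and H\"older's inequality, $\W_p(\mu,\mu^T)\preceq T^{-c}$ for some $c>0$. Let $\bar\mu^T$ be the image of $\mu^T$ under the natural affine map from $[-T,T]^N$ to $[0,1]^N$. After rescaling $Z$ and $\rho$ as well, $(\bar\mu^T)$ is, for large $T$, a family as in Theorem \ref{fam}, with $J_T\succeq T^{-d-1}$.

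Take $T=n^a$ and $\delta=T^{-a'}$ with large integers $a,a'$. By \eqref{stab} and \eqref{trivial}, for large $n$,
\begin{equation}\label{trunc}
\cE_{n,p}(\mu)\asymp T^p\big(\cE_{n,p}(\bar\mu^T)+\delta\big).
\end{equation}
The expansion of $\cS$ by $x\mapsto x^p$ is o-minimal by (O2), so Theorem \ref{fam} gives \eqref{main-1}. The function $\log\cR(n)/\log n$ is definable after adjoining $\exp$, and so it has a limit. By \eqref{trivial}, $0\leq\gamma(p)\leq p/2$. This proves (1).

Now let $\mu$ be subanalytic. By (O2), $\cR(n)\asymp n^{-\gamma(p)}$ and $\gamma(p)\in\Q(p)$.

The charts in the proof of Theorem \ref{fam} can be built in $\R_{\an}$, independently of $p$. With $p$ as a further parameter, the sets \eqref{slice} form a family definable in $\R_{\an,\exp}$, so one constant $C_0$ works for all $p$. Thus $\cR_L$ is definable in $\R_{\an,\exp}$ jointly with $p$. Choose now
$$T=e^{(\log n)^2},\qquad\delta=e^{-(\log n)^3},\qquad L=e^{\sqrt{\log n}}.$$
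For each $p\in[1,p_\mu)$, both \eqref{RL} and \eqref{trunc} hold for large $n$, and $L^b=n^{o(1)}$. Therefore
$$\gamma(p)=-\lim_{n\to\infty}\frac{\log(T^p\cR_L)}{\log n},$$
where, by (O1), $n$ may run through the real numbers. So $\gamma$ is definable in $\R_{\an,\exp}$, and by (O2) it is analytic outside a finite set.

Let $I$ be an open interval on which $\gamma$ is analytic. For each $p\in I$, some rational function with rational coefficients takes the value $\gamma(p)$ at $p$. There are only countably many such functions, so one of them agrees with $\gamma$ on an uncountable subset of $I$. By analyticity, it agrees with $\gamma$ on all of $I$. This proves (2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
Write $\mu=\frac12(\mu^1+\mu^2)$. In terms of the abscissa $x\in[0,1]$, $\mu^1$ has density $1$ on a segment, and $\mu^2$ has density $2x$ on the parabola $y=x^2$. Let $q=p/(p-1)$. For small $g>0$, put $x_g=g^{1/(2+q)}$. Then
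$$g\,x_g^{2p}=g^px_g^{2-p}=g^{2\gamma(p)}.$$

For the lower bound, take $g=n^{-1/2}$ and $\Omega={\rm supp}\,\mu$. Let $f=0$ on the segment and
$$f=\vartheta x_g^{2p}\min\{1,(x/x_g-1)_+\}$$
on the parabola, where $0<\vartheta<1$. Points where $f\neq0$ are at distance at least $x_g^2$ from the segment. Hence $G_{\pm f}$ vanishes except on the part $x\leq3x_g$ of the parabola, where it is at most $(\vartheta x_g^{2p-1})^q$. So $D(\pm f)\preceq\vartheta^qg\,x_g^{2p}$, while $\E|(\mu_n-\mu)(f)|\succeq\vartheta g\,x_g^{2p}$. Use \eqref{dual} with $\vartheta$ small.

For the upper bound, let $\hat\mu=\mu\pm g(\mu^1-\mu^2)$ give each curve its empirical mass; now $g\geq0$ is random. For both densities $\rho=1$ and $\rho=2x$, with distribution function $H$, the integral $\int(H(1-H))^{p/2}\rho^{1-p}$ is finite. Conditioning on the two counts, \cite[Theorem 5.3]{BL} gives $\E\W_p(\mu_n,\hat\mu)^p\preceq n^{-p/2}$.

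To pass from $\mu$ to $\hat\mu$ when $g$ is small, first move a mass $g$, spread uniformly over $x\in[x_g,2x_g]$, vertically from one curve to the other. This is possible since $g=o(x_g^2)$, and it costs $\preceq g\,x_g^{2p}$. On each curve, the resulting distribution function differs from that of $\hat\mu$ by at most $g$. On the part $x\leq x_g$ of the parabola, it differs by $gx^2$. On an interval, $\W_p^p\leq p^p\int|H-H'|^p\rho^{1-p}$, where $H,H'$ are the two distribution functions and $\rho$ is the density of $H$ \cite[Theorem 2]{Le}. So the remaining cost is
$$\preceq g^p\Big(1+\int_{x_g}^1x^{1-p}\,\d x\Big)\preceq g^px_g^{2-p}.$$
Thus $\W_p(\mu,\hat\mu)^p\preceq g^{2\gamma(p)}$, which is trivial when $g$ is not small. Since $\E g^{2\gamma(p)}\preceq n^{-\gamma(p)}$ and $\gamma(p)<p/2$, the upper bound follows.
\end{proof}

\end{document}
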